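# Euclidean truncation can force an exponential bond dimension in Matrix Product Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Product Belief Propagation (MPBP) stores the messages of a stochastic dynamics as matrix products and compresses them by singular value decomposition. We prove that the bond dimension this algorithm needs can be exponentially larger than the one its messages need. All our examples are free dynamics on trees, where compression is the only approximation. Two of them concern the fast update that absorbs the $z$ neighbors of a node one at a time, taken in a specified order. For a time-independent SIR model with certain transmission, slow recovery and a long horizon, the exact messages have bond dimension 3. Yet for generic recovery rates, every bond dimension from 8 to $2^z$ gives weight zero to the only possible trajectory of a node. For an SI model with time-dependent contacts and any transmission probability in $(0,1)$, we compute the exact exponential rate of the bond dimension from which on the update is accurate. The third example, a zero-temperature ferromagnet of maximum degree 3, also defeats the direct update. An exponentially small change in the initial law of one spin reverses the reported magnetization, unless the bond dimension is exponential in the time horizon.

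---

Belief propagation solves a Markov process on a tree exactly, but its messages are functions of whole trajectories. Crotti and Braunstein [1], building on [2, 3], made it practical by storing each message as a product of $M\times M$ matrices. Their algorithm, MPBP, comes with two supporting facts. The error of each truncation is known exactly in the Frobenius norm. Also, at fixed $M$, a recursive update makes the cost polynomial in the node degree.

It is natural to hope that these facts extend to statements about accuracy. Does a small truncation error imply accurate marginals? If the exact messages are close to products of small matrices, does the algorithm succeed with small $M$? Is the recursive update polynomial in the degree at fixed accuracy?

We show that in the worst case all three answers are negative. This is already so without loops and without reweighting. The lower bounds concern the output of the algorithm, with all intermediate truncations taken into account.

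We consider a tree with $N$ nodes and variables $x_i^t$ taking $q$ values at epochs $t=0,\dots,T$. Trajectories $\overline x_i=(x_i^0,\dots,x_i^T)$ follow the free dynamics

$$
p(\overline{\boldsymbol x})=\prod_i w_i(x_i^0)\prod_{t=0}^{T-1}w_i^t(x_i^{t+1}\mid \boldsymbol x_{\partial i}^t,x_i^t). \tag{1}
$$

In the SIR model, each infectious neighbor infects a susceptible node with probability $\lambda$ per epoch. An infectious node $i$ recovers permanently with probability $\rho_i$ per epoch. This is the SIRS model of [1] without loss of immunity. The SI model has two states and no recovery. In parallel Glauber dynamics at zero temperature,

$$
\sigma_i^{t+1}=\operatorname{sign}\Big(\sum_{j\in\partial i}J_{ij}\sigma_j^t+h_i\Big),\qquad J_{ij}=J_{ji}. \tag{2}
$$

The argument of the sign will never vanish in our example.

### Related work

*Matrix product messages.* The ansatz was introduced for free dynamics in [2, 3]. It was extended to reweighted dynamics in [1], to steady states in [4] and to continuous variables in [5]. The evidence for the accuracy of the resulting marginals is numerical. Negative probabilities at small $M$ are reported in [1], where they disappeared after $M$ was increased. Oseledets [6] proved that a truncation sweep is optimal in the Frobenius norm up to a factor $\sqrt T$. We know of no earlier result that separates the bond dimension needed by MPBP from the one needed to represent its messages.

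*Choice of norm.* The mismatch between the Frobenius norm and the $\ell^1$ norm natural for probabilities is discussed in [7, 8]. In quantum dynamics, intermediate tensors can be far more entangled than the final influence matrix [9], and the leading singular vectors of an influence matrix need not capture the dynamics [10]. These are the closest precedents for the effects proved here. Our constructions borrow two devices from entanglement theory: nested pairs of correlated sites [11], and the sum of a product state and a highly entangled state [12].

### The algorithm

We normalize messages so that

$$
m_{i\to j}(\overline x_i,\overline x_j)=w_i(x_i^0)\sum_{\overline{\boldsymbol x}_{\partial i\setminus j}}\prod_{t}w_i^t(x_i^{t+1}\mid \boldsymbol x^t_{\partial i},x_i^t)\prod_{k\in\partial i\setminus j}m_{k\to i}(\overline x_k,\overline x_i). \tag{3}
$$

Then $m_{i\to j}(\cdot,\overline x_j)$ is the law of $\overline x_i$ when $j$ is forced to follow $\overline x_j$. Scalar factors commute with truncation, so the choice of normalization does not affect the output.

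Let $X$ be a tensor with one group of indices per epoch. Its *unfolding at cut $t$* is the matrix with rows indexed by the epochs up to $t$ and columns by the later epochs. The smallest bond dimension of $X$ is the largest rank of these unfoldings [6]. A *truncation* at a cut replaces the unfolding by a best approximation of rank at most $M$ in the Frobenius norm $\|\cdot\|_F$. A *sweep* truncates at the cuts $T-1,T-2,\dots,0$ in turn. This is what the canonical-form procedure of [1] computes in exact arithmetic. Our results hold however ties between singular values are broken.

Two updates are given in [1].

- The **direct update** evaluates (3) and applies a sweep.
- The **recursive update** summarizes a set of neighbors by a variable $y^t$. For epidemics, neighbor $k$ contributes $y_k^t=1$ with probability $\lambda$ if $x_k^t=I$, and $y_k^t=0$ otherwise. Contributions are combined by OR. For spins with equal couplings, they are the spin values and are added.

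In the recursive update, the *aggregate* $X_k(\overline x_i,\overline y)$ is the law of the summary of neighbors $1,\dots,k$ when $i$ is forced to follow $\overline x_i$. As in [1], $\overline x_i$ ranges over all $q^{T+1}$ sequences. The algorithm obtains $\hat X_k$ by combining $\hat X_{k-1}$ with neighbor $k$ and applying a sweep. The belief at a node of degree $z$ is

$$
b_i(\overline x_i)\propto w_i(x_i^0)\sum_{\overline y}\prod_t p(x_i^{t+1}\mid y^t,x_i^t)\,\hat X_z(\overline x_i,\overline y). \tag{4}
$$

A message to $j$ is obtained in the same way from the neighbors other than $j$, and is swept once more.

On a tree, the fixed-point belief at a node results from one pass from the leaves to that node. We define its error by

$$
\mathrm{err}=\max_{t,x}\big|b_i^t(x)-p(x_i^t=x)\big|,
$$

and set $\mathrm{err}=\infty$ if the weights sum to zero.

## Results

Table 1 summarizes the three theorems. All proofs are in Materials and methods.

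| Model | Update | Bond dimension of the messages | Bond dimension the algorithm needs |
|---|---|---|---|
| SIR, $\lambda=1$, equal rates, long horizon | recursive | 3 | $z+2$ |
| SIR, $\lambda=1$, generic rates, long horizon | recursive | 3 | $2^z+1$ |
| SI, $0<\lambda<1$, timed contacts, $T=2z$ | recursive | 2 | $e^{zH(\theta_*)+o(z)}$ |
| Zero-temperature ferromagnet, degree at most 3 | both | 4, up to error $2^{-\Omega(T)}$ | $2^{\Omega(T)}$ |

**Table 1.** The last column is the bond dimension from which on the output at a designated node is accurate, under the hypotheses of Theorems 1–3.

### Truncation tolerance

A Frobenius error bound does control the marginals, but only after multiplication by a factor exponential in $T$.

**Proposition 1.**

(a) *Run the direct update for a free dynamics on a tree. If every message is compressed with relative Frobenius error at most $\varepsilon\le 1/(8Nq^{T+1})$, then $\mathrm{err}\le 7Nq^{T+1}\varepsilon$ at every node.*

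(b) *Consider the SI model with $\lambda=1$ on one edge $(ij)$. Node $i$ starts susceptible, and $j$ starts infectious with probability $\gamma\in(0,1)$. Let the sweep discard the singular values smaller than $\varepsilon$ times the Frobenius norm, where $2^{-T/2}<\varepsilon\le 1/2$. Then $m_{i\to j}$ is compressed with relative error at most $\sqrt2\,\varepsilon$, and the algorithm reports $b_j^0(I)=1$.*

For example, the threshold $10^{-6}$ fails on two nodes as soon as $T\ge 40$. Fixing the bond dimension, as is done in the experiments of [1], repairs this example with $M=2$. The next results concern fixed bond dimension.

### Epidemics

Consider a hub with neighbors $1,\dots,z$, absorbed in this order. Neighbors $2,\dots,z$ are leaves. Neighbor 1 begins a path that ends at distance $T$ from the hub. The far end of the path is infectious at epoch 0, and all other nodes are susceptible.

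Run the SIR model with $\lambda=1$. The hub has only one possible trajectory: it is susceptible up to epoch $T-1$ and infectious at epoch $T$. For $A\subseteq\{1,\dots,z\}$ put $r_A=\prod_{k\in A}(1-\rho_k)$. Let $\Delta$ be the smallest gap between two distinct values of $r_A$.

**Theorem 1.** *Assume that all $\rho_k>0$ and that $\prod_{k=1}^z(1-\rho_k)\ge 9/10$. Assume either that the $\rho_k$ are equal, and put $M_*=z+2$, or that the $2^z$ numbers $r_A$ are distinct, and put $M_*=2^z+1$. There is an absolute constant $C$ such that the following holds for $T\ge CM_*\log(1/\Delta)$.*

(a) *Every exact message has bond dimension at most 3.*

(b) *For $M\ge M_*$, the recursive update gives the exact belief at the hub.*

(c) *For every $8\le M<M_*$, it gives weight zero to the only possible trajectory of the hub, and $\mathrm{err}\ge 1/2$.*

The aggregates have rank at most $M_*$, so in this range they cannot be compressed at all. The first case includes a fully homogeneous model, with $\rho=1/(10z)$ and $T=O(z\log z)$. The second case needs a horizon exponential in $z$.

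With time-dependent contacts, a linear horizon is enough and $\lambda$ can be arbitrary. Take a star with leaves $1,\dots,z$, absorbed in this order, and let $T=2z$. The hub meets leaf $k$ at the two epochs $k-1$ and $2z-k$. Transmission has probability $\lambda\in(0,1)$ in either direction at a meeting and is impossible otherwise. The leaves start susceptible, the hub starts infectious with probability $\gamma\in(0,1)$, and nobody recovers. The hub is therefore infectious with probability exactly $\gamma$ at every epoch.

Put $\kappa=\lambda^2$, $a=(1+\kappa^2)^{-1/2}$ and

$$
\theta_F=\frac12-\frac{1-\kappa}{2a(1-\kappa+\kappa^2)},\qquad
\theta_I=\frac{1-a(1-\kappa)}2,\qquad
\eta=\frac{a(1+\kappa)-1}2 .
$$

Let $H(\omega)=-\omega\log\omega-(1-\omega)\log(1-\omega)$. Let $\theta_*$ be the unique zero in $(0,1)$ of

$$
\varphi(\omega)=H(\omega)+\omega\log\eta+(1-\omega)\log(1+\eta).
$$

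**Theorem 2.** *In this SI model every exact message has bond dimension at most 2, and $0<\theta_F<\theta_I<\theta_*<1/2$. Fix $\lambda$, $\gamma$ and $\omega\in(0,1/2)$, and let $z\to\infty$. The recursive update at the hub behaves as follows.*

(a) *If $\omega>\theta_F$ and $M\ge e^{zH(\omega)}$, the aggregate $\hat X_z$ and each sweep leading to it have relative Frobenius error $e^{-\Omega(z)}$.*

(b) *If $\omega<\theta_I$, then $\mathrm{err}\ge\gamma-o(1)$ for every $2\le M\le e^{zH(\omega)}$.*

(c) *Let $M_c$ be the least integer such that $\mathrm{err}\le\gamma/2$ for all $M\ge M_c$. Then $z^{-1}\log M_c\to H(\theta_*)$.*

For $\lambda=1/2$, the Frobenius error is exponentially small at $M=2^{0.17z}$. The marginals are nevertheless wrong for every $2\le M\le 2^{0.57z}$, and they become reliably accurate only near $M=2^{0.89z}$. As $\lambda\to1$, the rates in (b) and (c) tend to $\log 2$, the rate of the uncompressed aggregate.

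### Kinetic Ising

The direct update is exact at small $M$ in Theorems 1 and 2. The next example defeats both updates, with bounded degree and time-independent parameters.

**Theorem 3.** *For every $n\ge2$ there is a zero-temperature dynamics (2) with horizon $T=17n+4$, positive couplings, site-dependent fields and independent initial spins, on a rooted tree with $O(n^2)$ nodes and maximum degree 3, such that the following hold for both updates.*

(a) *The root magnetization at epoch $T$ is $-1+2^{1-n}$. For every $2\le M\le 2^n$, the algorithm reports exactly $+1$.*

(b) *For $M=2^n$, only one nontrivial truncation affects the root. Its relative Frobenius error is at most $2^{-n}$.*

(c) *Changing the initial law of one spin by $2^{-n}$ in total variation gives a model whose exact messages $m'_{i\to j}$ have bond dimension at most 4. In that model, $M=2$ gives the exact root belief. For every edge and every $\overline\sigma_j$, the laws $m_{i\to j}(\cdot,\overline\sigma_j)$ and $m'_{i\to j}(\cdot,\overline\sigma_j)$ are within $2^{-n}$ in total variation.*

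The exponential order is the largest possible, since any message between binary variables has bond dimension at most $2^{T+1}$. For fixed $n$, the two magnetizations in (a) are also the limits of their positive-temperature counterparts as $\beta\to\infty$.

Better Euclidean optimization does not help. Theorems 2 and 3 remain true if every sweep is replaced by a globally best Frobenius approximation of bond dimension $M$.

## Discussion

The examples expose two separate defects of the Frobenius norm. First, it gives equal importance to all trajectories of the receiving node, as if that node were tossing coins. A neighborhood that stays healthy for a long time is exponentially rare under such forcing, even when it is certain under the actual dynamics. This mismatch drives Proposition 1(b) and Theorems 1 and 2.

Second, the norm favors concentrated probability over diffuse probability. In Theorem 3 an exponentially rare event of low entropy occupies every retained singular vector, and the typical behavior is discarded. Restricting or weighting the receiver's trajectories may cure the first defect. It does not address the second, because the relevant messages in Theorem 3 do not depend on the receiver.

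Theorem 3 also shows that two common checks can pass together on a wrong answer. The reported magnetization is constant over an exponentially long range of $M$, and at the end of that range the discarded weight is exponentially small.

These are worst-case results. They do not contradict the numerical agreement found in [1], its identity for the Frobenius error, or its cost estimate at fixed $M$. They show that the last two cannot be upgraded to general accuracy guarantees with polynomial cost unless the algorithm is changed. We have not proved a similar bound for the homogeneous SIS model, or for Glauber dynamics with bounded couplings at fixed temperature.

## Materials and methods

### Truncation sweeps

**Lemma 1.**

(a) *A truncation does not increase the rank at any cut. It preserves every homogeneous linear condition that involves only epochs on one side of its cut.*

(b) *Suppose that $X$ has rank at most $M$ at all cuts outside a set $\mathcal I$. Suppose also that the possible results of truncating $X$ at a cut in $\mathcal I$ do not depend on which cut is chosen. Then a sweep returns one of these results. They are exactly the best Frobenius approximations of $X$ with bond dimension at most $M$.*

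*Proof.* A truncated unfolding can be written both as $PX$ and as $XP'$, where $P$ and $P'$ project onto singular subspaces. The truncation can thus be realized by a linear map acting on whichever side of the cut we choose. This gives (a).

In (b), the sweep does nothing until it reaches $\mathcal I$. The tensor produced there has rank at most $M$ throughout $\mathcal I$ by assumption, and at all other cuts by (a). The rest of the sweep therefore leaves it unchanged. It has bond dimension at most $M$ and is optimal in the larger class of tensors constrained at only one cut. Any equally good approximation is optimal in that class too. ∎

Let $W$ be an invertible $2\times2$ matrix with distinct singular values. Let $P_+$ and $P_-$ project onto its larger and smaller right singular directions. *Level $l$* of $(\mathbb R^2)^{\otimes k}$ is the sum of the ranges of the products of $P_\pm$ with exactly $l$ factors $P_-$. The levels are the right singular subspaces of $W^{\otimes k}$, in decreasing order of singular value.

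**Lemma 2.** *Let $W_0=1$, and let $W_k$ be a best approximation of $W_{k-1}\otimes W$ of rank at most $M$. Then $W_k=W^{\otimes k}\Pi_k$ for an orthogonal projector $\Pi_k$ of rank $\min(M,2^k)$. Let $w$ be the least integer with $\sum_{l\le w}\binom kl\ge\min(M,2^k)$. Then $\Pi_k$ is the identity on levels below $w$ and zero on levels above $w$.*

*Proof.* We show by induction that the range of $\Pi_k$ is spanned by right singular vectors carrying the $\min(M,2^k)$ largest singular values of $W^{\otimes k}$, with multiplicity. We have $W_{k-1}\otimes W=W^{\otimes k}(\Pi_{k-1}\otimes\mathrm{Id})$, and singular values multiply under tensor products. A product involving a previously discarded value is no larger than $M$ products involving retained values. The $M$ largest values are therefore still available, and the truncation selects them. The statement about levels follows by counting multiplicities. ∎

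We will also use that a $q$-state Markov chain driven by the receiver gives a message of bond dimension at most $q$. Indeed, past and future at cut $t$ are coupled only through the sender's state at epoch $t+1$.

### Proof of Proposition 1

(a) Root the tree at the node of interest and put $Q=q^{T+1}$. Let $E_e$ be the change made by the compression on the edge $e=(k\to i)$, and define

$$
\epsilon_e=\sum_{\overline x_k}\max_{\overline x_i}|E_e(\overline x_k,\overline x_i)|\le\sqrt Q\,\|E_e\|_F .
$$

Expand a computed message, before its own compression, by multilinearity. The result is the exact message plus one term for each nonempty set $A$ of lower edges, none of which lies below another. In that term, the subtree behind each $e\in A$ is replaced by $E_e$.

Fix the receiver's trajectory and the trajectories of the senders in $A$. The remaining factors describe a forced dynamics and sum to one. For each receiver trajectory, the term therefore has $\ell^1$ norm at most $\prod_{e\in A}\epsilon_e$, and the whole message has $\ell^1$ norm at most $\prod_e(1+\epsilon_e)$.

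Suppose inductively that $\epsilon_e\le2Q\varepsilon$ on all lower edges. The last product is then at most $e^{1/4}<2$. The message has Frobenius norm at most $2\sqrt Q$, so its own $\epsilon_e$ is at most $2Q\varepsilon$ as well.

The same expansion bounds the $\ell^1$ error of the unnormalized belief by $s=e^{2NQ\varepsilon}-1$. After normalization, the error is at most $2s/(1-s)\le7NQ\varepsilon$.

(b) Let $\tau$ be the first epoch at which $x_j^t=I$, with $\tau=\infty$ if there is none. The message is the indicator that $i$ is infectious exactly from epoch $\tau+1$ on. At cut $t$, the parts $\tau\le t$ and $\tau>t$ are rank-one blocks with disjoint rows and columns. This structure persists when the message is restricted to $\tau\le t'$.

At the first cut of the sweep, the block $\tau>T-1$ has relative norm $2^{-T/2}$ and is discarded. The block containing $\tau=0$ always has at least half of the squared norm and is kept. The sweep thus restricts the message to $\tau\le t_0$ for some $0\le t_0<T$. The last block removed accounts for at least half of the discarded squared norm, so the discarded fraction is at most $2\varepsilon^2$.

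The only joint trajectories compatible with both nodes are "both always susceptible" and "$j$ infectious from epoch 0". The first has been removed. ∎

### Proof of Theorem 1

Force the receiver of a message to follow any sequence. The sender becomes infectious one epoch after the receiver first does, or at the fixed epoch when the infection arrives from the sender's own side, whichever is earlier. It then recovers independently. This is a driven three-state chain, which proves (a). The messages into the hub are also computed without loss by the recursive update, since their senders have degree at most 2.

*Structure of the aggregates.* Write $\overline x$ for the forced trajectory of the hub, and $\tau$ for its first epoch in state $I$. If $\tau\le T-2$, neighbors $1,\dots,k$ all become infectious at epoch $\tau+1$. Then $y^t=1$ exactly for $\tau<t\le\tau+D$, where $D$ is the longest of their infectious periods. If $\tau>T-2$, then $y^t$ first equals 1 at epoch $T-1$, because of neighbor 1.

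For $d\ge1$,

$$
\Pr(D\ge d)=1-\prod_{l=1}^k\big(1-(1-\rho_l)^{d-1}\big)=\sum_\nu c_\nu\,\nu^{d-1}. \tag{5}
$$

Here $\nu$ runs over the distinct values of $r_A$ with $\emptyset\ne A\subseteq\{1,\dots,k\}$. Their number is $R_k=k$ in the first case and $R_k=2^k-1$ in the second. In both cases the $c_\nu$ are nonzero integers.

At a cut $t\le T-2$, call a row *waiting* if $\tau>t$ and *triggered* if $\tau\le t$. All nonzero waiting rows are equal. A triggered row does not depend on the future of $\overline x$. It is supported on futures of $\overline y$ consisting of $\ell$ ones followed by zeros, with $0\le\ell\le T-t$.

A triggered row in which $y$ has already returned to zero is supported on $\ell=0$. In any other triggered row, the entries in columns $\ell$ and above sum to $\Pr(D\ge t-\tau+\ell)$ for $\ell\ge1$. By (5), the triggered rows have rank at most $1+\min(R_k,T-t)$. Hence the rank of $X_k$ at cut $t$ is at most

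$$
2+\min(R_k,T-t). \tag{6}
$$

This also holds at $t=T-1$, where the rank is at most 2. Since $M_*=R_z+2$, part (b) follows.

*The first nontrivial truncation.* Let $8\le M<M_*$. Let $k$ be the first index with $R_k+2>M$, and write $R=R_k$. By (6), all earlier aggregates are exact, and the sweep of $X_k$ does nothing before the cut $t_*=T-M+1\le T-3$.

At this cut, every future of a waiting row has $y^{t_*+1}=0$ followed by a later 1. No future of a triggered row does. The two blocks therefore have disjoint rows and columns.

Divide the tensor by $3^{(T+1)/2}$, so that sums over $\overline x$ in the squared norm become averages. The single nonzero singular value of the waiting block is then at most $(2/3)^{t_*/2}$.

We claim that the triggered block has $M$ larger singular values. Merge its repeated rows and columns, which preserves singular values if each is scaled by the square root of its multiplicity. There remain $M$ columns $\ell=0,\dots,M-1$. A row with a given $\tau$ carries the factor $\big(\tfrac13(\tfrac23)^\tau\big)^{1/2}$.

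Keep only the row with $\tau=0$ and $D=1$, and the $R$ rows with $0\le\tau<R$ in which $y$ has not returned to zero. Remove the row factors, which are at least $2^{-R}$. Replace each column by the sum of itself and all later columns, an operation of norm at most $M$. The resulting matrix is

$$
\begin{pmatrix}p&0\\ v&K\end{pmatrix},\qquad p=\prod_{l\le k}\rho_l\ge\Delta^R,
$$

where $v$ has entries in $[0,1]$ and, for $1\le\ell\le M-1$,

$$
K_{\tau\ell}=\sum_\nu \nu^{R-1-\tau}\cdot c_\nu\nu^{t_*-R+1}\cdot\nu^{\ell-1}.
$$

The first factor is an $R\times R$ Vandermonde matrix. The last consists of $M-1\le R$ columns of such a matrix. Their nodes lie in $[0,1]$ and are $\Delta$-separated, so by Lagrange interpolation both have least singular value at least $(\Delta/2)^R/R$. The middle factor is diagonal, with entries at least $(9/10)^{t_*}$ in absolute value.

Since $\Delta\le1/10$ and $M\le R+1$, these estimates show that the $M$-th singular value of the triggered block is at least $\Delta^{C'R}(9/10)^{t_*}$ for an absolute constant $C'$. Now $9/10>\sqrt{2/3}$. For $C$ large enough, this lower bound exceeds $(2/3)^{t_*/2}$, which proves the claim. The truncation at $t_*$ removes exactly the waiting block.

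*The loss is permanent.* After this truncation the aggregate satisfies

$$
\hat X(\overline x,\overline y)=0\quad\text{whenever}\quad x^{T-2}\ne I,\quad y^{T-2}=0,\quad y^{T-1}=1. \tag{7}
$$

The contribution of each remaining leaf satisfies (7) too, because a leaf can become infectious at epoch $T-1$ only if $x^{T-2}=I$. Combining two such tensors by OR preserves (7). By Lemma 1(a), so does a truncation at any cut other than $T-2$.

At cut $T-2$ nothing is ever discarded. Every aggregate is independent of $x^T$, and depends on $x^{T-1}$ only through whether it equals $I$. Both properties survive combination and, by Lemma 1(a), truncation. The rank at this cut is therefore at most $8\le M$.

Thus $\hat X_z$ satisfies (7). A trajectory with $x^{T-1}=S$ and $x^T=I$ requires $x^{T-2}=S$, $y^{T-2}=0$ and $y^{T-1}=1$, so it has weight zero in (4). If the belief can be normalized, it follows that $b^{T-1}(S)=b^T(S)$. The true values are 1 and 0, which proves (c). ∎

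### Proof of Theorem 2

A leaf is a two-state chain driven by the hub. In the message to leaf $k$, the hub is a two-state chain driven by $k$, because no other leaf can be infectious before the hub is. All messages therefore have bond dimension at most 2.

*Reduction to one matrix.* Leaf $k$ can have $y_k^t=1$ only at its second meeting. This happens with probability $\kappa$ if $x^{k-1}=I$, and with probability zero otherwise. Its contribution is

$$
W(x^{k-1},y^{2z-k})\prod_{t\ne 2z-k}\mathbb 1[y^t=0],\qquad
W=\begin{pmatrix}1&0\\1-\kappa&\kappa\end{pmatrix},
$$

with rows $S,I$ and columns $0,1$. Absorbing leaf $k$ tensors the current aggregate with $W$, placed on two epochs nested inside all the earlier pairs.

At cuts that do not separate these two epochs, the rank is unchanged. The epochs strictly between them factor out of the tensor, so all separating cuts give the same truncations. Lemma 1(b) applies. The final aggregate is thus the matrix $W_z=W^{\otimes z}\Pi$ of Lemma 2. Let $w$ be its last retained level.

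We have

$$
W^{\mathsf T}W=(1-\kappa+\kappa^2)\,\mathrm{Id}+(1-\kappa)\begin{pmatrix}1&\kappa\\ \kappa&-1\end{pmatrix},\qquad
P_\pm=\frac12\left[\mathrm{Id}\pm a\begin{pmatrix}1&\kappa\\ \kappa&-1\end{pmatrix}\right].
$$

The smaller singular value carries the fraction $\theta_F$ of $\|W\|_F^2$. Put $e=(1,0)^{\mathsf T}$, $u=(1-\kappa,\kappa)^{\mathsf T}$ and $\mathbf 1=(1,1)^{\mathsf T}$. Then

$$
e^{\mathsf T}P_-e=\frac{1-a}2=:\theta_S,\qquad u^{\mathsf T}P_-\mathbf 1=\theta_I,\qquad e^{\mathsf T}P_-\mathbf 1=-\eta .
$$

In each of the three cases, the values for $P_-$ and $P_+$ sum to one.

The component of any tensor power $v^{\otimes z}$ in level $w$ is a multiple of one fixed symmetric unit vector $\psi$. Put $c=\|\Pi\psi\|^2\in[0,1]$ and

$$
B(\theta)=\sum_{l<w}\binom zl\theta^l(1-\theta)^{z-l}+c\binom zw\theta^w(1-\theta)^{z-w}.
$$

The hub cannot change state during the first round of meetings, since $y^t=0$ there. Equation (4) therefore gives

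$$
b^0(I)=\frac{\gamma B(\theta_I)}Z,\qquad b^T(S)=\frac{(1-\gamma)B(\theta_S)}Z,\qquad Z=\gamma B(\theta_I)+(1-\gamma)B(-\eta). \tag{8}
$$

*Order of the constants.* The definitions give $\eta>0$ and $0<\theta_S<\theta_I<1/2$. They also give $0<\theta_F<\theta_I$, since $W$ is invertible and $1-\kappa+\kappa^2<a^{-2}$. Moreover,

$$
\eta(1+\eta)=\theta_I(1-\theta_I)=\frac{\kappa}{2(1+\kappa^2)}<\frac14 .
$$

Hence $\varphi(1/2)<0$ and $\varphi(\theta_I)=(1-2\theta_I)\log\frac{1+\eta}{1-\theta_I}>0$. The function $\varphi$ is strictly concave with $\varphi(0)>0$. It therefore has a unique zero $\theta_*$, which lies in $(\theta_I,1/2)$.

Standard binomial estimates show that $M\ge e^{zH(\omega)}$ implies $w\ge\omega z$, and that $M\le e^{zH(\omega)}$ implies $w\le(\omega+o(1))z$.

*Part (a).* The discarded fraction of the squared norm is at most $\Pr(\mathrm{Bin}(z,\theta_F)\ge w)=e^{-\Omega(z)}$. The retained fraction is the product of the fractions retained by the individual sweeps, so each sweep obeys the same bound.

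*Part (b).* Choose $\theta'$ with $\max(\omega,\theta_S)<\theta'<\theta_I$. For large $z$ we have $w\le\theta'z$. Comparing terms gives $B(\theta_I)\le e^{-z\,\mathrm{KL}(\theta'\|\theta_I)}B(\theta')$, where KL is the divergence between Bernoulli laws.

The function $B$ is a mixture of two binomial distribution functions, so it is nonincreasing on $[0,1]$. Hence $B(\theta')\le B(\theta_S)$. If $Z\neq0$, then (8) gives

$$
|b^0(I)|\le e^{-\Omega(z)}\,|b^T(S)| .
$$

If $b^T(S)$ is within $\gamma$ of its true value $1-\gamma$, then $|b^T(S)|\le1$. In that case $b^0(I)$ misses its true value $\gamma$ by $\gamma-o(1)$.

*Part (c), upper bound.* Let $M\ge e^{zH(\omega)}$ with $\omega>\theta_*$. The unnormalized weight of $x^t=S$ is

$$
(1-\gamma)\,(e^{\otimes z})^{\mathsf T}\,\Pi\,(v_1\otimes\dots\otimes v_z),
$$

where $v_k=e$ if $2z-k<t$ and $v_k=\mathbf 1$ otherwise. With $\Pi=\mathrm{Id}$ this equals $1-\gamma$.

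We have $\|P_\pm e\|^2=(1\pm a)/2\le1\pm a\kappa=\|P_\pm\mathbf 1\|^2$. Applying the Cauchy–Schwarz inequality on each level, the change caused by $\Pi$ is at most

$$
\sum_{l\ge w}\binom zl\eta^l(1+\eta)^{z-l}\le(z+1)\,e^{z\varphi(\omega)}\longrightarrow0 .
$$

Also $B(\theta_I)\to1$, because $\omega>\theta_I$. Hence $Z\to1$ and $\mathrm{err}\to0$, uniformly in $M$.

*Part (c), lower bound.* Let $0<\omega<\theta_*$, and take $w=\lfloor\omega z\rfloor$ and $M=\sum_{l\le w}\binom zl=e^{zH(\omega)+o(z)}$. Then $c=1$. The integral formula for a binomial tail is a polynomial identity in $\theta$, so it holds at $\theta=-\eta$:

$$
|1-B(-\eta)|=z\binom{z-1}{w}\int_0^\eta s^w(1+s)^{z-w-1}\,ds=e^{z\varphi(\omega)+o(z)} .
$$

This diverges. By (8), $|Z|\to\infty$ and $b^0(I)\to0$, so $M<M_c$ for large $z$. Letting $\omega\to\theta_*$ in both bounds completes the proof. ∎

### Proof of Theorem 3

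*Components.* Give the edge from a node at depth $d$ to its parent the coupling $J_d$, where $0<J_1<J_2<\cdots$ is any increasing sequence. The couplings may be arbitrarily close to each other. Under (2), with a delay of one epoch:

- A node with one child and zero field copies its child.
- A node at depth $d$ with two children computes their OR if its field is $J_{d+1}$, and their AND if its field is $-J_{d+1}$. Here $+$ means true.
- A leaf with zero field copies its parent.

Only the leaves are influenced by their parents. All initial spins not specified below are $+$.

A *tape* is a descending path of $T+3$ nodes. Its top node displays at epoch $t$ the initial value of the node $t$ steps below it. A tape can therefore display any sequence of independent spins. A *cell* is a node with a single leaf child, so the two spins exchange values at each step. By placing a random spin $\xi$ on one of the two, we make the cell display $\xi$ at all epochs of a chosen parity.

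*The circuit.* For $0\le k\le n$, let $g_k$ be the OR of a tape and a cell holding $\xi_k$, where

$$
\Pr(\xi_0=+)=\delta:=2^{-n},\qquad \Pr(\xi_k=+)=\tfrac23\quad(1\le k\le n).
$$

Put $s_0=g_0$, and let $s_k$ be the AND of $s_{k-1}$ and $g_k$. The root has $s_n$ as its only child. The tree has $O(n^2)$ nodes and maximum degree 3.

We use $8n+2$ *slots*. Slot $p$ occurs at epoch $2p-1+k$ on the nodes $s_k$ and $g_{k+1}$.

- The first and last slots are *flags*.
- Slots $k+1$ and $2n+2-k$ are the two *reads* of $\xi_k$, for $1\le k\le n$.
- The remaining $6n$ slots are *noise*.

Each tape supplies its value one epoch before the slot, and each cell has the matching parity. The tape of $g_0$ supplies $-$ for the flags and reads, and independent fair spins for the noise. For $k\ge1$, the tape of $g_k$ supplies $-$ for the two reads of $\xi_k$. All other tape values are $+$.

Thus, for $k\ge1$, the node $g_k$ equals $\xi_k$ at its two reads and is $+$ otherwise. Every $s_k$ is $+$ outside the slots. In the slots it has two possible behaviors:

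- If $\xi_0=-$, then $s_k$ is $-$ at all flags and reads, and uniformly random in the noise slots. Call this product law $U$. It has $\|U\|_F=8^{-n}$.
- If $\xi_0=+$, then $s_k$ displays $\xi_1,\dots,\xi_k$ at their reads and is $+$ elsewhere. As a matrix between first and second reads, this law is $W^{\otimes k}$ with $W=\operatorname{diag}(2/3,1/3)$.

The last flag reaches the root at epoch $T=17n+4$. The root then equals $\xi_0$, so its magnetization is $-1+2\delta$.

*The computed messages.* All messages and aggregates directed toward the root from the tapes, the cells and the $g_k$ have bond dimension at most 2. They are computed exactly. The message from $s_k$ does not depend on its receiver, whose indices only multiply all singular values by a common factor. We omit those indices.

We claim that the computed message from $s_k$ is

$$
c_kU+\delta\,W_k, \tag{9}
$$

where $W_k$ is as in Lemma 2, $0\le c_k\le1$, and $c_k=0$ whenever $2^k\ge M$. This holds for $k=0$ with $c_0=1-\delta$.

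Given (9) for $k-1$, the direct update produces $c_{k-1}U+\delta\,W_{k-1}\otimes W$. Across any cut between the two flags, the two terms have disjoint rows and columns. At cuts that do not separate the reads of $\xi_k$, the ranks are those of the previous message, shifted by one epoch. Between those two reads, every spin is either fixed or equal to the flags. All separating cuts therefore give the same matrix up to zero rows and columns, and Lemma 1(b) applies.

Every nonzero singular value of the second block is at least $\delta\,3^{-n}=6^{-n}$. The first block has at most one, and it is at most $8^{-n}$. The truncation therefore serves the second block first, and keeps the first only if room is left. This proves (9) for the direct update.

The recursive update first truncates the law of the sum $y=s_{k-1}+g_k$. Within either block, $\overline y$ determines both summands. The second block has the same singular values as before. The first now has two, namely $\tfrac23c_{k-1}8^{-n}$ and $\tfrac13c_{k-1}8^{-n}$. The same argument applies to this sweep.

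Passing from $y$ to the AND acts epoch by epoch and does not increase ranks, so the subsequent sweep does nothing. We again obtain (9), with $c_k\in\{0,\tfrac23c_{k-1},c_{k-1}\}$.

*Part (a).* For $M\le2^n$ we have $c_n=0$, so the last flag is $+$ on the whole support of (9). The matrix $W_n=W^{\otimes n}\Pi_n$ is positive semidefinite and retains level zero. Its entries therefore sum to at least $(2/3)^n>0$. The root belief can be normalized, and its magnetization at epoch $T$ is $+1$.

*Part (b).* Let $M=2^n$. Before $s_n$, all ranks are at most $2^{n-1}+2\le M$. At $s_n$ only the first block is removed. The relative error is at most

$$
\frac{8^{-n}}{2^{-n}(\sqrt5/3)^n}=\Big(\frac3{4\sqrt5}\Big)^n<2^{-n}.
$$

*Part (c).* Set $\delta=0$. Every $s_k$ then has the product law $U$. All messages and aggregates directed toward the root have bond dimension at most 2, so $M=2$ gives the exact root belief.

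In a message directed away from the root, the sender either copies the receiver or combines it with its other child. The law of that other child is a mixture of at most two product laws. Given the mixture component, the sender is a driven two-state chain. The bond dimension is therefore at most 4.

Under any forcing, the original and modified dynamics can be coupled to agree unless $\xi_0=+$. This gives the bound in total variation. ∎

Finally, we justify the two remarks after Theorem 3. As $\beta\to\infty$ with $n$ fixed, the Glauber transition probabilities converge to (2), because no local field vanishes. A limit of best rank-$M$ approximations is a best rank-$M$ approximation of the limit. Every limit point of the algorithm's finitely many steps is thus a valid zero-temperature run. Each such run has positive normalization at the root and reports $+1$, so the reported magnetization tends to $+1$.

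Every nontrivial sweep in the proofs of Theorems 2 and 3 was analyzed through Lemma 1(b). Both proofs therefore apply unchanged to globally best Frobenius approximations.

## References

[1] S. Crotti and A. Braunstein, Matrix Product Belief Propagation for reweighted stochastic dynamics over graphs, *Proc. Natl. Acad. Sci. USA* **120**, e2307935120 (2023); arXiv:2303.17403.

[2] T. Barthel, C. De Bacco and S. Franz, Matrix product algorithm for stochastic dynamics on networks applied to nonequilibrium Glauber dynamics, *Phys. Rev. E* **97**, 010104 (2018).

[3] T. Barthel, The matrix product approximation for the dynamic cavity method, *J. Stat. Mech.* 013217 (2020).

[4] S. Crotti, T. Barthel and A. Braunstein, Nonequilibrium steady-state dynamics of Markov processes on graphs, arXiv:2411.19100.

[5] F. Florio and A. Braunstein, Matrix-Product Belief Propagation for continuous-state-space variables, arXiv:2605.14522.

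[6] I. V. Oseledets, Tensor-train decomposition, *SIAM J. Sci. Comput.* **33**, 2295 (2011).

[7] K. Temme and F. Verstraete, Stochastic matrix product states, *Phys. Rev. Lett.* **104**, 210502 (2010).

[8] T. H. Johnson, S. R. Clark and D. Jaksch, Dynamical simulations of classical stochastic systems using matrix product states, *Phys. Rev. E* **82**, 036702 (2010).

[9] A. Lerose, M. Sonner and D. A. Abanin, Overcoming the entanglement barrier in quantum many-body dynamics via space-time duality, *Phys. Rev. B* **107**, L060305 (2023).

[10] A. Foligno, T. Zhou and B. Bertini, Temporal entanglement in chaotic quantum circuits, *Phys. Rev. X* **13**, 041008 (2023).

[11] G. Vitagliano, A. Riera and J. I. Latorre, Volume-law scaling for the entanglement entropy in spin-1/2 chains, *New J. Phys.* **12**, 113049 (2010).

[12] N. Schuch, M. M. Wolf, F. Verstraete and J. I. Cirac, Entropy scaling and simulability by matrix product states, *Phys. Rev. Lett.* **100**, 030504 (2008).
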